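# The Price of Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturating tuple-generating dependencies (tgds), introduced by Hanisch and Krötzsch, form a decidable class on which the Datalog-first standard chase terminates, and rank $k$ guarantees a $k$-exponential chase. We ask the converse question. Can a tgd set with a small chase be rewritten into a saturating one, using auxiliary predicates, so that all conjunctive queries keep their answers? We show that every constant-free tgd set with a $k$-exponential chase has a saturating equivalent of rank at most $\max(k,2)$, and that this bound is optimal for every $k\ge0$. Indeed, for $k\ge2$, a homomorphism-preserving mapping from databases to instances with nulls can be realised in rank $k$ exactly if it is computable in $k$-exponential time. Rank one is an exception. It captures the homomorphism-closed queries in ExpTime, yet cannot imitate six tgds that create only quadratically many nulls. Higher ranks also come at a cost: we give a uniformly terminating tgd set that creates $n$ nulls on a path of length $n$, whereas each of its saturating equivalents creates $2^{n^{\Omega(1)}}$ nulls there.

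## 1 Introduction

The *chase* extends a database until it satisfies a set of *tuple-generating dependencies* (tgds), inventing nulls where necessary. Its result is a universal model, which serves as a solution in data exchange [5] and answers all conjunctive queries (CQs) at once. Since termination is undecidable [6], one relies on decidable sufficient conditions, and would like to know what is lost by doing so.

For the Skolem chase, nothing is lost. Its termination on all databases implies a polynomial bound [11], and Zhang et al. [19] rewrite every such tgd set into a weakly acyclic one with the same answers to all CQs. The standard chase is far more powerful [9]. Tgd sets on which it terminates express every decidable homomorphism-closed Boolean query, and no decidable class of terminating sets does so [2]. For unrestricted tgds, expressive power is also understood with respect to all CQs at once [18], but that construction builds an infinite model.

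Hanisch and Krötzsch [7] found a decidable class that uses much of this power. Their *saturating* tgd sets may have cyclic data flow, provided that Datalog rules prevent a cycle from being traversed twice with the same parameters. A saturating set has a *rank* $k$, which bounds its chase by a $k$-exponential function. They leave open whether the resulting classes capture their complexity classes.

We ask for more: is saturation a *normal form* for tgds with an elementary chase, as weak acyclicity is for the Skolem chase, and what does the normalisation cost? Here one rewriting has to serve all CQs, so it must reproduce the nulls of the original chase up to homomorphic equivalence. One might expect that a $k$-exponential chase calls for rank $k$. This is true from $k=2$ onwards, but false below, even for a polynomial chase.

Our contributions are as follows:

- In Section 3, we show that rank $k\ge2$ captures the homomorphism-preserving mappings computable in $k$-exponential time. For queries, this also holds for $k=1$, which settles the question of [7] for the exponential time classes. Constant-free tgd sets with a $k$-exponential chase can therefore be saturated in rank $\max(k,2)$.
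- In Section 4, we show that saturation forces a particular endomorphism on the Skolem chase, which we call its *folding*.
- In Section 5, we show that the folding is local in rank one. Ramsey's theorem then shows that six tgds with a polynomial chase have no saturating equivalent of rank one. The bound $\max(k,2)$ is thus optimal.
- In Section 6, we show that, in every rank, folding over a fixed database can be computed by circuits of constant depth. We deduce that saturation can enlarge the chase on paths from $n$ to $2^{n^{\Omega(1)}}$ nulls.

Both lower bounds are unconditional and allow arbitrary auxiliary predicates and constants in the rewriting. All proofs are given in the appendix.

## 2 Preliminaries

**Rules and the Chase.** A tgd has the form $B[\bar x,\bar y]\to\exists\bar v.\,H[\bar y,\bar v]$, with *frontier* $\bar y$. It is a *Datalog rule* if $\bar v$ is empty. Tgd sets are finite, and distinct tgds share no variables. An *interpretation* is a set of atoms over constants and nulls. A *database* $D$ is a finite interpretation without nulls, and $\mathrm{adom}(D)$ is its set of constants. *Homomorphisms* between interpretations fix all constants. In contrast, a *morphism* $h:D\to D'$ is any function on constants with $h(D)\subseteq D'$.

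As in [7], *chase* means the fair standard chase with a Datalog-first strategy: a tgd is applied only to unsatisfied matches, and nulls are created only when all Datalog rules are satisfied. A tgd set is *uniformly terminating* if all chase sequences on all databases are finite. A function is *$k$-exponential* if it is bounded by $\exp_k(p(n))$ for a polynomial $p$, where $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

The *Skolem chase* $\mathrm{sk}(\Sigma,D)$ is the closure of $D$ under $\Sigma$, with every existential variable $v$ replaced by the term $f_v(\bar y)$. A *trigger* is a tgd together with the frontier values $\bar s$ of one of its matches in $\mathrm{sk}(\Sigma,D)$. It *creates* the terms $f_v(\bar s)$, and $v$ is the *root* of $f_v(\bar s)$. Both kinds of chase yield universal models. A morphism $h:D\to D'$ that fixes the constants of $\Sigma$ maps $\mathrm{sk}(\Sigma,D)$ into $\mathrm{sk}(\Sigma,D')$ when applied to the leaves of terms.

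**Mappings.** We fix a finite *source schema* $\mathbf S$ of predicates of positive arity and a disjoint finite *target schema* $\mathbf T$. All other predicates are auxiliary. A *source database* is a non-empty database over $\mathbf S$.

**Definition 1.** A *mapping* $F$ assigns to each source database $D$ a finite interpretation $F(D)$ over $\mathbf T$ whose constants are in $\mathrm{adom}(D)$. It is *homomorphism-preserving* if every morphism $h:D\to D'$ extends to nulls so that $h(F(D))\subseteq F(D')$. A tgd set $\Sigma$ *realises* $F$ if the $\mathbf T$-atoms of $\mathrm{sk}(\Sigma,D)$ are homomorphically equivalent to $F(D)$ for all source databases $D$. Tgd sets are *equivalent* if they realise a common mapping.

This follows [19]. Terminating tgd sets that realise mappings are equivalent exactly if they give the same answers to all CQs over $\mathbf T$. Mappings realised by constant-free tgds are homomorphism-preserving. We identify mappings whose outputs are homomorphically equivalent, so a mapping is computable in a given time if one of its representatives is.

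**Saturation.** For an existential variable $u$, let $\Omega_u$ be the least set of predicate positions that contains the head positions of $u$, and contains the head positions of a universal variable whenever it contains all of its body positions [10]. The graph $\mathrm{LXG}(\Sigma)$ has the existential variables as vertices. It has an edge $u\xrightarrow{y}v$ if $y$ is a frontier variable of the tgd of $v$ whose body positions all lie in $\Omega_u$. Terms with root $u$ occur only at positions in $\Omega_u$. Hence, if the $y$-argument of a term with root $v$ has root $u$, then $u\xrightarrow{y}v$ is an edge. By *component* we mean a strongly connected component. It is *trivial* if it has no edge.

A *match* of a path assigns to each edge a valuation that satisfies the body and head of the tgd of its target. The value of each edge's target must equal the value of the next edge's label. The *final value* is the value of the last target. We write the head for an edge $u\xrightarrow{y}v$ as $H[y,\bar z,v,\bar w]$, where $\bar z$ are the other frontier variables and $\bar w$ the other existential variables.

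**Definition 2 ([7]).** Let $E$ be a set of edges of a component $C$. An *$\bar E$-path* is a possibly empty path in $C$ without edges of $E$ that leads from the target of an edge in $E$ to the source of an edge in $E$. The component is *$E$-saturating* if the following hold, with (S3) and (S4) required in every model of the Datalog rules of $\Sigma$.

- **(S1)** $C$ without $E$ is acyclic.
- **(S2)** If $u\xrightarrow{y}v\in E$, then all edges of $C$ into $v$ have label $y$.
- **(S3)** Let $e\in E$ have head $H$, and let $p$ be an $\bar E$-path. If a match of $ep$ has final value $t$ and assigns $\bar c,b,\bar d$ to the variables $\bar z,v,\bar w$ of $e$, then $H[t,\bar c,b,\bar d]$ holds.
- **(S4)** Consider a match of $e_1p_1e_2p_2$, with $e_i\in E$ and $\bar E$-paths $p_i$. Let $b_i$ be the value of the target of $e_i$, and $t_i$ the final value of $e_ip_i$. Then $H[t_1,\bar c,b_1,\bar d]$ implies $H[t_2,\bar c,b_2,\bar d]$, for the head $H$ of any edge in $E$ and all $\bar c,\bar d$.

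The set $\Sigma$ is *saturating* if every component is $E$-saturating for some $E$.

In [7], (S2) is stated only for pairs of edges in $E$. The form above is the one used in their termination proof, and without it the following definition of rank would be circular.

The *confluence* of $C$ is the largest number of distinct labels on edges of $C$ into one vertex. Let $r_{\rm in}$ be the largest rank of another component with an edge into $C$. Let $r_{\rm cxt}$ be the largest rank of a component with an edge into the target of some $e\in E$, under a label different from that of $e$. Empty maxima are $0$. The *rank* of $C$ is $r_{\rm in}$, $\max(r_{\rm in},r_{\rm cxt}+1)$ or $\max(r_{\rm in},r_{\rm cxt}+2)$, according to whether its confluence is $0$, $1$ or larger. The rank of $\Sigma$ is the largest rank of a component.

**Theorem 3 ([7, Theorems 17 and 25]).** *A saturating tgd set of rank $k$ is uniformly terminating, and its chase has at most $k$-exponential size.*

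## 3 Saturation as a Normal Form

In this section, we establish the following characterisation.

**Theorem 4.** *Let $F$ be a homomorphism-preserving mapping and $k\ge2$. Then $F$ is realised by a saturating tgd set of rank at most $k$ if and only if $F$ is computable in $k$-exponential time. The tgd set can be chosen constant-free. If the outputs of $F$ contain no nulls, the same holds for $k=1$.*

We describe the construction in an intermediate language, similar to the Datalog with complex values of Marx and Krötzsch [12].

**Definition 5.** The *types* $\mathsf{const}$ and $\mathsf{bit}$ have *order* $0$, and their objects over $D$ are the elements of $\mathrm{adom}(D)$ and $\{0,1\}$, respectively. For types $\tau_1,\dots,\tau_m$, the type $\{\tau_1,\dots,\tau_m\}$ has as objects all sets of tuples of these types. Its order is one more than the largest order of a $\tau_i$.

A *set program* consists of typed rules $\varphi\to p(\bar x)$, with least fixed point semantics. The formulas $\varphi$ are built from source atoms, atoms of defined predicates, and atoms $x=0$, $x=1$, $x=y$ and $\bar x\in X$. They may use $\wedge$, $\vee$, $\exists x$, $\forall\bar x\in X$, and the quantifier $\forall\,Y\uplus Z=X$, which ranges over all partitions of $X$ into two possibly empty sets. The order of a program is the largest order of its types.

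Sets are represented by the tgds of Carral et al. [3], where $su(\bar x,S,T)$ stands for $T=S\cup\{\bar x\}$:

$$dom(\bar x)\wedge dom_\tau(S)\to\exists v.\ dom_\tau(v)\wedge su(\bar x,S,v)\wedge su(\bar x,v,v)\tag{1}$$

$$su(\bar x,S,T)\wedge su(\bar y,S,S)\to su(\bar y,T,T)\tag{2}$$

**Lemma 6.** *For every set program of order $k$ there is a constant-free saturating tgd set of rank at most $k$ with the following property. In every chase on a source database, the terms in $dom_\tau$ are mapped onto the objects of type $\tau$ by a function $[\![\cdot]\!]$ that fixes constants, and $p(\bar t)$ is derived exactly if the program derives $p([\![\bar t]\!])$.*

Set programs have no access to an order, to inequality, or to the absence of facts. Like [2, 15], we consider all guesses of this information, including those that wrongly identify constants.

**Definition 7.** Let $\emptyset\ne L\subseteq\mathrm{adom}(D)$, and let $\preceq$ be a fresh binary predicate. A *world* $W$ over $L$ consists of a partition $W_R^+\uplus W_R^-=L^{\mathrm{ar}(R)}$ for each $R\in\mathbf S\cup\{\preceq\}$. It is *good* if $W_\preceq^+$ is a total preorder and no fact $R(\bar c)\in D$ has $\bar c\in W_R^-$. In this case, $q_W:L\to\{0,\dots,m-1\}$ numbers the classes of the preorder in increasing order, and
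$$D_W=\{R(q_W(\bar c))\mid R\in\mathbf S,\ \bar c\in W_R^+\}.$$

We number the nulls of $F(D_W)$ by $m,m+1,\dots$, and put $F(\emptyset)=\emptyset$. A good world provides enough information to simulate a Turing machine.

**Lemma 8.** *Let $F$ be computable in $k$-exponential time, where $k\ge1$. There is a set program of order $k$ with predicates $bad$, $const$ and $out_Q$ for $Q\in\mathbf T$, such that the following hold for every world $W$ over $L$.*

1. *$bad(L,W)$ holds exactly if $W$ is not good.*
2. *If $W$ is good, there are a family $\mathrm{Num}_W$ of sets and a function $\mathrm{val}_W:\mathrm{Num}_W\to\mathbb N$ whose range contains all terms of $F(D_W)$, such that:*
   - *$const(L,W,c,X)$ holds exactly if $c\in L$, $X\in\mathrm{Num}_W$ and $\mathrm{val}_W(X)=q_W(c)$;*
   - *$out_Q(L,W,\bar X)$ holds exactly if all $X_i\in\mathrm{Num}_W$ and $Q(\mathrm{val}_W(\bar X))\in F(D_W)$.*

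For a Boolean query, it remains to require acceptance in all good worlds. For a mapping, different worlds produce unrelated nulls. We therefore output the direct product of the interpretations $F(D_W)$. An element of this product is a table with one entry per world. Worlds already have order one, so a table has order at least two, however simple $F$ may be. This is the origin of the number $2$ in our results.

**Corollary 9.** *Let $\Sigma$ be a constant-free tgd set and $k\ge0$.*

1. *If the chase sequences of $\Sigma$ on source databases have $k$-exponential length, then $\Sigma$ has a saturating equivalent of rank at most $\max(k,2)$.*
2. *If source databases have universal models of $k$-exponential size, then $\Sigma$ has a saturating equivalent of rank at most $\max(k+1,2)$.*

The second claim does not require any chase sequence of $\Sigma$ to terminate.

## 4 Folding the Skolem Chase

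For lower bounds, we need a property of all saturating sets. Conditions (S3) and (S4) were designed to block tgd applications. We read them as a constraint on universal models: they supply alternative witnesses for some triggers, and thereby allow certain Skolem terms to be merged.

Fix a saturating set $\Sigma$, and let $E$ be the union of its edge sets from Definition 2. Consider a tgd $\rho$ that contains the target of an edge in $E$. All existential variables of $\rho$ have the same incoming edges. Those that lie on cycles therefore belong to one component $C_\rho$, and by (S2) all edges of $C_\rho$ into them have one label $y_\rho$.

A term with root $v$ is *marked* if it has a $y$-argument with root $u$ such that $u\xrightarrow{y}v\in E$. A trigger is *critical* if it creates a marked term. Its $y_\rho$-argument is then its *parent*, and the other arguments form its *context*. Context terms are constants or have roots in components strictly before $C_\rho$. Note that a critical trigger may also create unmarked terms.

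**Definition 10.** The *folding* $\pi$ of $\mathrm{sk}(\Sigma,D)$ fixes constants and is defined on other terms by recursion on their depth.

The *key* of a critical trigger of $\rho$, and of the terms it creates, is the pair of $\rho$ and the $\pi$-image of its context. For a term $s$ rooted in a component $C$, let $K(s)$ be the set of keys of its marked subterms rooted in $C$, including $s$ itself if it is marked.

A critical trigger with parent $s$ and key $\kappa$ is *redundant* if $\kappa\in K(s)$. In this case, consider the topmost occurrences in $s$ of marked terms rooted in $C_\rho$. Among those whose set $K$ contains $\kappa$, let $\ell$ be the leftmost one for which $|K|$ is largest. Let $a=f_v(\bar b)$ be the first marked subterm of $\ell$ in post-order that has key $\kappa$. For a term $f_w(\bar s)$ created by a trigger, put

$$\pi(f_w(\bar s))=\begin{cases}f_w(\pi(\bar s))&\text{if the trigger is not redundant,}\\ \pi(\ell)&\text{if it is redundant and }w=v,\\ f_w(\pi(\bar b))&\text{if it is redundant and }w\ne v.\end{cases}\tag{3}$$

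We call the term a *skip* in the second case and a *jump* in the third.

By the choice of $a$, its own trigger is not redundant.

**Example 11.** For tgds (1) and (2), a Skolem term is a list of tuples, and $\pi$ deletes every repeated occurrence of a tuple. Jumps arise only for tgds with several existential variables.

**Lemma 12.** *The folding is a homomorphism from $\mathrm{sk}(\Sigma,D)$ to itself.*

Thus, whenever a target interpretation forces two terms to stay distinct, the folding has to distinguish them. The next two sections show that its ability to do so is limited.

## 5 Rank One Is Not Enough

**Example 13.** Let $\mathbf S=\{start,edge,goal\}$ and $\mathbf T=\{succ\}$. The set $\Sigma_{\rm dist}$ consists of the following tgds:

$$\begin{aligned}
start(x)&\to num(x)&&(4)\\
num(u)\wedge start(x)&\to reach(u,x)\wedge near(u,x)&&(5)\\
reach(u,x)\wedge edge(x,y)&\to reach(u,y)&&(6)\\
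reach(u,x)\wedge goal(x)&\to\exists v.\ succ(u,v)\wedge num(v)&&(7)\\
near(u,x)\wedge succ(u,u')\wedge edge(x,y)&\to near(u',y)&&(8)\\
near(u,x)\wedge goal(x)&\to succ(u,u)&&(9)
\end{aligned}$$

These tgds count up to the distance from a start vertex to a goal, and then stop the counter with a loop, in the manner of the emergency brake of [9]. Let $G_n$ be the path with vertices $0,\dots,n$, a loop at every vertex, and facts $start(0)$ and $goal(n)$. For $n\ge1$, the target part of the chase on $G_n$ is the *lasso*
$$succ(0,u_1),\ succ(u_1,u_2),\ \dots,\ succ(u_{n-1},u_n),\ succ(u_n,u_n).$$

**Lemma 14.** *$\Sigma_{\rm dist}$ is uniformly terminating and creates at most $n^2$ nulls on any database with $n$ constants.*

View a term as a tree with the descendant relation, the $i$-th child relations, and a unary predicate for each function symbol and each constant. We write $t\equiv_d t'$ if $t$ and $t'$ agree on all first-order sentences of quantifier rank at most $d$ that mention at most $d$ constants.

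**Lemma 15.** *For every saturating set $\Sigma$ of rank at most one, there is a number $d$ such that, for all databases $D$ and terms $t,t'$ of $\mathrm{sk}(\Sigma,D)$, $t\equiv_d t'$ implies $\pi(t)=\pi(t')$.*

The essential point is that $d$ does not depend on $D$. The proof describes the surviving parts of a term by first and last occurrences of keys, much like the rankers of [17].

Now consider the terms that represent the first $j$ counter values on a very long path. They must remain distinct under every contraction of this path to $G_j$. Ramsey's theorem provides a contraction that is so uniform that its results fall into a number of $\equiv_d$-classes that is independent of $j$.

**Theorem 16.** *No saturating tgd set of rank at most one is equivalent to $\Sigma_{\rm dist}$.*

By Theorem 4, each single constant-free CQ over $\Sigma_{\rm dist}$ can be expressed in rank one. What is impossible is to serve all of them with one tgd set.

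**Corollary 17.** *For every $k\ge0$, the least rank in which all constant-free tgd sets with $k$-exponential chase sequences have a saturating equivalent is $\max(k,2)$.*

## 6 The Size of the Saturated Chase

Rank only gives an upper bound on the chase, and a rewriting of large rank might still create few nulls. We now show that this is not always possible. We consider Boolean circuits with negation and with conjunctions and disjunctions of unbounded fan-in.

**Lemma 18.** *Let $\Sigma$ be saturating and let $D'$ be a database. There are a finite set $V$ of terms and a number $e$ with the following property. Let $t$ be a term of some $\mathrm{sk}(\Sigma,D)$ that has $N$ distinct subterms. For morphisms $h:D\to D'$ that fix the constants of $\Sigma$, the value $\pi(h(t))$ lies in $V$. It is computed from the truth values of the statements $h(c)=c'$ by a circuit of depth at most $e$ and size at most $(N+1)^e$.*

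A term that counts modulo two must therefore be large. Tgds that are not saturating have no such limitation.

**Example 19.** Let $\mathbf S=\{start,edge\}$ and $\mathbf T=\{flip\}$. The set $\Sigma_{\rm par}$ consists of the following tgds:

$$\begin{aligned}
start(x)&\to at(x,x)&&(10)\\
at(u,x)\wedge edge(x,y)&\to\exists v.\ flip(u,y,v)&&(11)\\
at(u,x)\wedge edge(x,y)\wedge flip(u,y,u')&\to at(u',y)&&(12)\\
edge(x,y)&\to path(x,y)&&(13)\\
path(x,y)\wedge edge(y,z)&\to path(x,z)&&(14)\\
path(z,z)\wedge at(u,x)\wedge edge(x',y)&\to at(u,x')&&(15)\\
path(z,z)\wedge flip(u,y,u')&\to flip(u',y,u)&&(16)\\
path(z,z)\wedge flip(u_0,x,u_1)\wedge flip(u_1,y,u_2)\wedge flip(u_2,x,u_3)&\to flip(u_0,y,u_3)&&(17)
\end{aligned}$$

On acyclic graphs, the chase lists the walks from start vertices. In particular, it creates exactly $n$ nulls on the path
$$P_n=\{start(c_0)\}\cup\{edge(c_{i-1},c_i)\mid1\le i\le n\}.$$
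If there is a cycle, then (16) and (17) turn the flips into commuting involutions, and the chase behaves like a coset enumeration [16].

Let $Y$ be the set of vertices with an incoming edge. The *cube* at a constant $c$ has terms $b_Z$ for $Z\subseteq Y$, where $b_\emptyset=c$ and the others are nulls. Its atoms are $flip(b_Z,y,b_{Z\triangle\{y\}})$ for all $Z\subseteq Y$ and $y\in Y$.

**Lemma 20.** *$\Sigma_{\rm par}$ is uniformly terminating. On a source database with a cycle, its target part is homomorphically equivalent to the union of the cubes at the start vertices, taken with disjoint sets of nulls.*

**Theorem 21.** *$\Sigma_{\rm par}$ has a saturating equivalent of rank at most two. For every saturating equivalent, of any rank, there is $\varepsilon>0$ such that every chase on $P_n$ creates at least $2^{n^\varepsilon}$ nulls when $n$ is large enough.*

This compares the two chases on the same inputs. On some other databases, $\Sigma_{\rm par}$ itself has an exponential chase.

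## 7 Conclusions and Outlook

We have shown that saturation is a normal form for constant-free tgds with elementary universal models. A $k$-exponential chase can be reproduced in rank $\max(k,2)$, and in general in no smaller rank. The exception at rank one is not visible for single queries. Moreover, every saturating rewriting may have to create exponentially many nulls where the original needs linearly many.

Several questions remain. First, Lemma 15 gives a necessary condition for realisability in rank one, and an exact characterisation is open. Second, we do not know whether the gap of Theorem 21 occurs for a tgd set whose chase is polynomial on all databases. Third, we have not considered the space-bounded fragments of [7].

Our lower bounds also suggest where to extend the criterion. They both exploit that (S3) and (S4) block a tgd as soon as its context repeats. Our two examples terminate for other reasons, namely a counter that catches up with a distance, and the finiteness of a group. Decidable criteria that recognise such arguments could avoid the costs found here.

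## A Proofs for Section 3

**Proof of Lemma 6.** All variables and positions will be typed. Source positions have type $\mathsf{const}$, and source predicates occur only in bodies. We use $R(\bar x)\to dom_{\mathsf{const}}(x_i)$ for all $R\in\mathbf S$ and all $i$, and
$$dom_{\mathsf{const}}(x)\to\exists v_0,v_1.\ zero(v_0)\wedge one(v_1)\wedge dom_{\mathsf{bit}}(v_0)\wedge dom_{\mathsf{bit}}(v_1).$$
For each set type $\tau$ that occurs, we add (1), (2) and $dom_{\mathsf{const}}(x)\to\exists v.\,empty(v)\wedge dom_\tau(v)$, with separate copies of $su$ and $empty$. All further tgds will be Datalog rules that derive other predicates.

*Saturation.* Each $\Omega_v$ contains only positions of the type of $v$. The only cycles are therefore the loops $v\xrightarrow{S}v$ of the tgds (1), which we take as $E$. All $\bar E$-paths are empty. Condition (S3) holds because of the atom $su(\bar x,v,v)$, and (S4) because of (2). The other edges into such a $v$ come from the variable for the empty set or from types of lower order. By induction, the rank of each component is at most the order of its type.

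*Denotations.* The nulls for bits and empty sets denote the evident objects. A null created by (1) denotes $[\![S]\!]\cup\{[\![\bar x]\!]\}$. By induction over the chase, $su(\bar x,S,T)$ implies $[\![T]\!]=[\![S]\!]\cup\{[\![\bar x]\!]\}$. In the finished chase, such a $T$ exists for all $\bar x$ and $S$, so $[\![\cdot]\!]$ is onto. By (2), the elements of $[\![X]\!]$ are exactly the $[\![\bar x]\!]$ with $su(\bar x,X,X)$.

*Formulas.* We introduce a predicate for each subformula, adding $dom$-atoms for safety and leaving parameters implicit. The rules for $\wedge$, $\vee$, $\exists$, bits, and equality at order $0$ are the usual ones. Membership $\bar x\in X$ becomes $\exists\bar x'.\,su(\bar x',X,X)\wedge\bar x'=\bar x$. Equality of sets is mutual inclusion, by recursion on types. For $\forall\bar x\in X.\,\psi$ we use
$$empty(X)\to all(X),\qquad all(X)\wedge su(\bar x,X,X')\wedge\psi(\bar x)\to all(X').$$
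For $\forall\,Y\uplus Z=X.\,\psi$ we use
$$empty(X)\wedge\psi(Y,Z)\to br(X,Y,Z),$$
$$su(\bar x,X,X')\wedge su(\bar x,Y,Y')\wedge su(\bar x,Z,Z')\wedge br(X,Y',Z)\wedge br(X,Y,Z')\to br(X',Y,Z).$$
The quantified formula is derived from $X'=X\wedge empty(Y)\wedge empty(Z)\wedge br(X',Y,Z)$.

For soundness, give each predicate its intended meaning on denotations. The meaning of $br(X,Y,Z)$ is that $\psi(Y\cup(X\cap U),\,Z\cup(X\setminus U))$ holds for every set $U\supseteq Y$ disjoint from $Z$. All rules are then valid. For the second $br$-rule, use its first $br$-premise if $\bar x\in U$, and the second otherwise.

For completeness, we show that a true formula is derived for all terms that denote its arguments, by induction on fixed point stages and formulas. For $all(X)$, follow the steps that created $X$. For partitions, choose an $X'$ that is reached from the empty set by adding each element of $[\![X]\!]$ once. By induction along these steps, $br(X'',Y,Z)$ is derived for each intermediate $X''$ whenever $[\![Y]\!]$ and $[\![Z]\!]$ partition $[\![X]\!]\setminus[\![X'']\!]$. ∎

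**Proof of Lemma 8.** A world fails to be good if totality or transitivity is violated, or if a fact of $D$ lies in some $W_R^-$. These are positive existential conditions on $D$ and the sets $W_R^\pm$, which define $bad$.

Let $W$ be good, with $m$ classes. All predicates below have $L$ and $W$ as parameters. We use counters of increasing order, as is usual for higher-order Datalog [4]. For a fixed number $r$, let $N_0=(2m)^r$ and $N_{i+1}=2^{N_i}$. Choose $r$ so that, for all $m\ge1$, $N_k$ exceeds $m$ plus the running time of $F$ on any source database over $\{0,\dots,m-1\}$.

Let $\mathrm{Num}_0=\{0,1\}^r\times L^r$. The value $\mathrm{val}(\bar b,\bar c)$ is the lexicographic position of $(\bar b,q_W(\bar c))$, counted from $0$. Let $\mathrm{Num}_{i+1}$ be the powerset of $\mathrm{Num}_i$, with
$$\mathrm{val}(X)=\sum_{j\in\mathrm{val}[X]}2^j,\qquad\text{where }\mathrm{val}[X]=\{\mathrm{val}(x)\mid x\in X\}.$$
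Then $\mathrm{val}$ maps $\mathrm{Num}_i$ onto $\{0,\dots,N_i-1\}$, and $\mathrm{Num}_i$ is definable in order $\max(i,1)$. Let $\mathfrak A_i$ be the structure on $\{0,\dots,N_i-1\}$ with successor, minimum, maximum, the set $\{0,\dots,m-1\}$, and the relations of $D_W$. Call a relation *represented* if its preimage under $\mathrm{val}$ is defined by a set program.

We use the following result [1, 13]: on finite structures with successor, minimum and maximum, every polynomial-time query is definable in Datalog with negation on input relations. Rewrite such a program so that no head repeats a variable, using that equality is definable from minimum and successor. Then let its variables range over $\mathrm{Num}_i$. This shows:

(∗) If all relations of such a structure and their complements are represented, possibly with parameters, then so is every polynomial-time query on it.

The preimages of the relations of $\mathfrak A_0$ are first-order definable over $L$ and $\{0,1\}$ from the relations $W_R^+$. In negation normal form, negated atoms become memberships in $W_R^-$, and universal quantifiers range over $L$ or over two bits. Hence these relations and their complements are represented.

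Suppose the same holds for $\mathfrak A_i$. By (∗), equality and inequality of values are represented. For a parameter $X\in\mathrm{Num}_{i+1}$, the set $\mathrm{val}[X]$ is represented by $\exists y\in X.\,\mathrm{val}(x)=\mathrm{val}(y)$, and its complement by $\forall y\in X.\,\mathrm{val}(x)\ne\mathrm{val}(y)$. Whether a relation of $\mathfrak A_{i+1}$ holds for the values of $X_1,\dots,X_s$ is a polynomial-time property of $(\mathfrak A_i,\mathrm{val}[X_1],\dots,\mathrm{val}[X_s])$. By (∗), the relations of $\mathfrak A_{i+1}$ and their complements are represented.

The same argument defines the relation $\mathrm{val}(X)=\mathrm{val}(x)$ between consecutive levels. The relation $\mathrm{val}(x)=q_W(c)$ is first-order at level $0$, so we obtain $const$ at level $k$. Finally, $F(D_W)$ can be computed in time polynomial in $N_k$, and (∗) yields $out_Q$. We take $\mathrm{Num}_W=\mathrm{Num}_k$. ∎

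**Proof of Theorem 4.** If $F$ is realised in rank at most $k$, then the chase computes it in $k$-exponential time by Theorem 3. For the converse, we extend the program of Lemma 8.

*Construction.* A *table* is a set $A$ of tuples $(W,x)$, where $W$ has the types of a world and $x$ has the types of $\mathrm{Num}_{k-1}$. Tables have order $\max(k,2)$. Let $A(W)=\{x\mid(W,x)\in A\}$. Write $W\#W'$ if, for some $R$, the set $W_R^+$ meets $W_R'^-$ or $W_R^-$ meets $W_R'^+$. Define
$$sec(A,W,X):=\big(\forall x\in X.\ (W,x)\in A\big)\wedge\big(\forall(W',x)\in A.\ W\#W'\vee x\in X\big).$$
For a world $W$ over $L$, this implies $X=A(W)$, since $W\#W$ fails. The converse holds if all first components in $A$ are worlds over $L$, since distinct worlds over $L$ are related by $\#$.

The set $L^j$ is definable from $L$ by bounded quantifiers, so partition quantifiers can range over all worlds over $L$. For $Q\in\mathbf T$ of arity $s$ and $J\subseteq\{1,\dots,s\}$, let $emit_{Q,J}(L,\bar y)$ state that $L\ne\emptyset$ and that every world $W$ over $L$ satisfies
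$$bad(L,W)\ \vee\ \exists\bar X.\ out_Q(L,W,\bar X)\wedge\bigwedge_{i\in J}sec(y_i,W,X_i)\wedge\bigwedge_{i\notin J}const(L,W,y_i,X_i).$$
Apply Lemma 6, and add the tgds
$$dom(L)\wedge dom(A)\to\exists v.\ name(L,A,v),$$
$$emit_{Q,J}(L,\bar y)\wedge\bigwedge_{i\in J}name(L,y_i,u_i)\to Q(\bar u),$$
where $u_i=y_i$ for $i\notin J$. Target predicates occur in no body, and the new existential variable has no outgoing edge. The result is therefore saturating, of rank at most $\max(k,2)$. In what follows, we identify terms with their denotations.

*The target atoms map into $F(D)$.* For every non-empty $L\subseteq\mathrm{adom}(D)$, fix a world $W_L$ that describes a linear order on $L$ and precisely the facts of $D$ over $L$. It is good, and $q_{W_L}$ is injective. Its inverse is a morphism $D_{W_L}\to D$, which extends to a function $g_L$ with $g_L(F(D_{W_L}))\subseteq F(D)$.

Map each null $v$ with $name(L,A,v)$ that occurs in a target atom to $g_L(\mathrm{val}_{W_L}(A(W_L)))$. A target atom is derived from a single $L$, shared by all of its nulls. The condition in $emit_{Q,J}$ for the world $W_L$ shows that these values are defined and that the image of the atom is in $F(D)$.

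*$F(D)$ maps into the target atoms.* Let $L=\mathrm{adom}(D)$. For each good world $W$ over $L$, the morphism $q_W:D\to D_W$ extends to a function $g_W$ with $g_W(F(D))\subseteq F(D_W)$. For each null $n$ of $F(D)$, choose $X_{n,W}\in\mathrm{Num}_W$ with value $g_W(n)$, and let
$$A_n=\{(W,x)\mid W\text{ is a good world over }L,\ x\in X_{n,W}\}.$$
Map $n$ to a null $v$ with $name(L,A_n,v)$. Each atom of $F(D)$ satisfies the required condition in every good world, so its image is derived.

If $F$ has no nulls, we only need $J=\emptyset$. Tables can then be omitted, and the rank is at most $k$ even for $k=1$. ∎

**Proof of Corollary 9.** In both cases, $\Sigma$ realises a homomorphism-preserving mapping. In case 1, running the chase computes it in $k$-exponential time.

In case 2, let $N$ be a $k$-exponential bound on the size of a universal model. Enumerate all models of $\Sigma$ and $D$ with at most $N$ nulls, and select one that maps homomorphically into all the others. Such a model exists, and it is universal because one of the candidates is. This takes time exponential in a polynomial of $N+|D|$. Theorem 4 yields both claims. ∎

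## B Proofs for Section 4

**Proof of Lemma 12.** We show that $\pi$ maps every atom into $\mathrm{sk}(\Sigma,D)$, by induction over the order of derivation. The atoms of $D$ are fixed. Consider an application of a tgd $\rho$. By induction, $\pi$ maps its body to a match in $\mathrm{sk}(\Sigma,D)$. If the trigger is not redundant, then the image of its head is the Skolemised head of that match.

Otherwise, let $s$ be its parent, let $\ell$ and $a=f_v(\bar b)$ be as in Definition 10, and write the head of $\rho$ as $H[y_\rho,\bar z,v,\bar w]$. Follow the branch of $s$ from the parent of $a$ through $a$ and $\ell$ up to $s$. The roots on this branch form a path in $C_\rho$, and an edge of the path is in $E$ exactly if it leads to a marked term.

The path begins with an edge of $E$. It ends at the source of an edge in $E$, because our trigger is critical. It therefore has the form $e_1p_1\cdots e_rp_r$, with $e_i\in E$ and $\bar E$-paths $p_i$, where $e_1$ leads to $a$ and $e_r$ leads to $\ell$.

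The triggers on this branch were applied earlier. By induction, $\pi$ turns their bodies and heads into a match of the path in $\mathrm{sk}(\Sigma,D)$. Let $\bar c$ be the context of $a$. The trigger of $a$ is not redundant, so the match assigns $f_w(\pi(\bar b))$ to each variable $w\in\bar w$ of $e_1$. Applying (S3) once and (S4) $r-1$ times, we obtain
$$H\big[\pi(s),\ \pi(\bar c),\ \pi(\ell),\ (f_w(\pi(\bar b)))_{w\in\bar w}\big]\subseteq\mathrm{sk}(\Sigma,D).$$
Since $a$ has the key of our trigger, (3) shows that this is the image of its head. ∎

## C Proofs for Section 5

**Proof of Lemma 14.** The frontier of (7) is $u$, so each term creates at most one null. The nulls thus form at most $n$ chains, each starting at a constant. The predicates $start$, $edge$ and $goal$ are never derived.

For a null $u$, the atom $reach(u,x)$ is derived only if $x$ is reachable from a start vertex. If no goal is reachable, every chain therefore has at most one null.

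Otherwise, there is a walk $x_0,\dots,x_j$ from a start vertex to a goal, with $j<n$. For a chain of nulls $u_1,\dots,u_{j+1}$, tgds (5) and (8) derive $near(u_{i+1},x_i)$ for all $i\le j$. Then (9) derives $succ(u_{j+1},u_{j+1})$, which satisfies (7) for $u_{j+1}$ before another null is created. Each chain therefore has at most $n$ nulls. ∎

**Proof of Lemma 15.** Call a formula *small* if its quantifier rank and its number of constants are bounded in terms of $\Sigma$ alone. Let $c$ be the number of existential variables.

*Keys.* Since the rank is at most one, context terms are constants or are rooted in components of rank $0$. Ranks do not decrease along edges, and non-trivial components have positive rank. Context terms therefore have depth at most $c$ and contain no term created by a critical trigger, so $\pi$ fixes them. Consequently, for each key $\kappa$, a small formula states that a node has key $\kappa$.

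*Spines.* Every component has confluence at most one. Define the *main argument* of a term to be its parent if its trigger is critical, and otherwise its argument rooted in the same component, if there is one. The other arguments are *side arguments*.

Following main arguments down from $t$ gives its *spine* $t_0,\dots,t_m=t$, where $t_0$ has no main argument. The terms $t_0,\dots,t_{m-1}$ are rooted in one component. All side arguments on the spine are constants or are rooted in components strictly before that of $t$. Being on the spine is expressed by a small formula.

We use induction over the component of the root of $t$, the claim being clear for constants. So let $d'$ be a bound that works for all side arguments.

For a key $\kappa$, let $\mathrm{first}(\kappa)$ be the least marked spine position with this key, if there is one. A position $i$ with key $\kappa$ is redundant exactly if $\mathrm{first}(\kappa)<i$. In that case, $a$ is at position $\mathrm{first}(\kappa)$, and $\ell$ is at the last marked position before $i$.

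*Relevant positions.* The *anchors* are $m$ and all positions $\mathrm{first}(\kappa)$. Let $R_1$ consist of the anchors and the positions at most $c$ below an anchor. Let $R$ contain $R_1$ and, for each $i\in R_1$, each key $\kappa$ and each variable $v$, the last marked position before $i$ with key $\kappa$ and root $v$, if it exists.

We claim that the following data determine $\pi(t)$:

- the order and successor relations of the spine, restricted to $R$;
- for each position in $R$, its root, its key (if any), and whether it is marked;
- the $\pi$-images of the side arguments at positions in $R$.

To see this, evaluate (3) downwards from position $m$. At a position $i$ that is neither marked nor redundant, we need only the side arguments and, if $i>0$, position $i-1$.

At a marked or redundant position $i$, let $i'=i$ if $t_i$ is not a skip. Otherwise, let $i'$ be the last marked position before $i$ that is not a skip. Let $w$ and $\kappa$ be the root and key at $i'$, and let $\bar b$ be the arguments at $\mathrm{first}(\kappa)$. By (3), applied repeatedly in the case of skips,
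$$\pi(t_i)=f_w(\pi(\bar b)).$$
The evaluation thus continues with the arguments at an anchor.

By (S1), the evaluation meets a marked position or position $0$ within $c$ steps below an anchor. It therefore only visits positions $i\in R_1$. A marked position with key $\kappa$ fails to be a skip exactly if it is $\mathrm{first}(\kappa)$ or its root differs from the root there. Hence $i'\in R$, and $i'$ can be identified from the data. This proves the claim.

*Conclusion.* Each element of $R$ is defined by a small formula, which mentions at most two keys. Let $t\equiv_dt'$ for a sufficiently large $d$ that depends only on $\Sigma$ and $d'$. Then the same formulas define the corresponding set for $t'$, and they give a bijection that preserves the first two kinds of data. Relativising sentences to subtrees shows that corresponding side arguments are $\equiv_{d'}$-equivalent. By induction, they have the same $\pi$-images. Thus $\pi(t)=\pi(t')$. ∎

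**Proof of Theorem 16.** Suppose that $\Sigma$ is such a set, and take $d\ge1$ from Lemma 15. We may assume that the vertices of the databases $G_n$ do not occur in $\Sigma$.

There are finitely many $\equiv_d$-classes of terms built from the function symbols and constants of $\Sigma$ and the constants $0,\dots,2d$. Let $c$ be their number, and let $j=\max(c,2d)$. By Ramsey's theorem [14], there is $n\ge j$ such that every colouring of the $2d$-element subsets of $\{1,\dots,n\}$ with $c^{j+1}$ colours is constant on the subsets of some $j$-element set.

By equivalence with $\Sigma_{\rm dist}$, the interpretation $\mathrm{sk}(\Sigma,G_n)$ has terms $t_0=0,t_1,\dots,t_j$ with $succ(t_{i-1},t_i)$ for $1\le i\le j$. For $X\subseteq\{1,\dots,n\}$, the function
$$h_X(i)=|\{x\in X\mid x\le i\}|$$
is a morphism $G_n\to G_{|X|}$. Colour each $2d$-element set $Y$ by the tuple of $\equiv_d$-classes of $h_Y(t_0),\dots,h_Y(t_j)$. Let $X=\{x_1<\dots<x_j\}$ be a set on whose subsets this colouring is constant. Since $j+1>c$, there are $i\ne i'$ such that
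$$h_Y(t_i)\equiv_dh_Y(t_{i'})\quad\text{for all }Y\subseteq X\text{ with }|Y|=2d.$$

We claim that $h_X(t_i)\equiv_dh_X(t_{i'})$. Let $\psi$ be a sentence of quantifier rank at most $d$ with at most $d$ constants. For $0\le b\le j$, the fibre $h_X^{-1}(b)$ is the interval $[x_b,x_{b+1})$, where $x_0=0$ and $x_{j+1}=n+1$. Choose a $2d$-element set $Y\subseteq X$ that contains the endpoints in $X$ of these intervals for all $b$ mentioned in $\psi$. Each such interval is then also a fibre of $h_Y$. Renaming constants accordingly gives a sentence $\psi'$ such that
$$h_X(t)\models\psi\iff h_Y(t)\models\psi'$$
for all terms $t$ of $\mathrm{sk}(\Sigma,G_n)$. The claim follows.

By Lemma 15, the folding $\pi$ of $\mathrm{sk}(\Sigma,G_j)$ identifies $h_X(t_i)$ and $h_X(t_{i'})$. Let $g$ be a homomorphism from the target part of $\mathrm{sk}(\Sigma,G_j)$ to the lasso for $G_j$. By Lemma 12, the terms $g(\pi(h_X(t_0))),\dots,g(\pi(h_X(t_j)))$ form a $succ$-walk in this lasso that starts at $0$. The only such walk is $0,u_1,\dots,u_j$, whose terms are pairwise distinct. This is a contradiction. ∎

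**Proof of Corollary 17.** The upper bound is Corollary 9. For $k\le2$, the lower bound follows from Lemma 14 and Theorem 16.

For $k>2$, consider the following mapping. If a goal is at minimal distance $j$ from the start vertices, it attaches a lasso with $\exp_k(j)$ nulls to each start vertex. If no goal is reachable, its output is empty. Morphisms do not increase distances, and longer lassos map onto shorter ones, so the mapping is homomorphism-preserving.

By Theorems 3 and 4, a constant-free tgd set with a $k$-exponential chase realises this mapping. Every realisation needs at least $\exp_k(n)$ terms on $G_n$. By Theorem 3, none is saturating of rank below $k$. ∎

## D Proofs for Section 6

**Proof of Lemma 18.** For a subterm $s$ of $t$, call $\pi(h(s))$ its *value*. The terms $s$ and $h(s)$ have the same shape, so being marked does not depend on $h$. We transfer the notions of Definition 10 from $h(s)$ to $s$; these do depend on $h$.

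We build the circuit in rounds. Each round adds bounded depth and polynomially many gates in $N$, and the number of rounds will be bounded in terms of $\Sigma$ and $D'$. Throughout, values and keys range over finite sets that depend only on $\Sigma$ and $D'$, and we use one gate for each possibility. These sets stay finite because a round applies at most one function symbol to earlier values.

The values of constants are given by the inputs. We process the components in topological order. Suppose that values are available for all subterms rooted before $C$.

*Control information.* The available values give the keys of all critical triggers with $C_\rho=C$. Disjunctions over subterms then give $K(s)$ for all $s$ rooted in $C$, and hence decide redundancy. By (S1), there are boundedly many candidate positions for $\ell$, so we can select $\ell$. For every subterm $u$, we also obtain a gate for the statement $a=u$. It checks that $u$ is a marked subterm of $\ell$ with the required key, and that no earlier one in the post-order of $\ell$ has this key. For each candidate $\ell$, this order is independent of $h$.

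Using these gates, (3) computes the value of a term in one round from the values of its arguments, of $\ell$, or of the arguments of $a$. If $C$ is trivial, all of these are constants or are rooted before $C$, and we are done.

For non-trivial $C$, we proceed by induction on $z$, which is bounded by the number of keys. Assume that values are available for terms $s$ rooted in $C$ with $|K(s)|<z$, and consider those with $|K(s)|=z$. Call a marked term $s$ a *relay* if it is a skip and $K(\ell)=K(s)$.

*Marked terms that are not relays.* If $s$ is a skip, then $K(\ell)\subsetneq K(s)$, so its value is available. Otherwise, its value is determined by the arguments of a marked, non-redundant subterm, namely $s$ itself or $a$. The parent of that subterm lacks its key, and therefore has a smaller set $K$. One round suffices.

*Relays.* Starting from a relay $s$, pass repeatedly to $\ell$ until reaching an occurrence of a term $u$ that is not a relay. All terms in this sequence have the same value and the same set $K$. We claim that we reach the leftmost occurrence of $u$ in $s$.

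Suppose there is an occurrence further left. Let $s'$ be the last term of our sequence on the branch to that occurrence. This branch leaves $s'$ through its parent, since context terms have no subterms rooted in $C$. It then passes through a topmost marked occurrence $\ell'$ to the left of the one chosen for $s'$. As $u$ is a subterm of $\ell'$,
$$K(s')=K(u)\subseteq K(\ell')\subseteq K(s').$$
So $\ell'$ contains the required key and has a largest possible set $K$. This contradicts the choice of $\ell$ in Definition 10.

The value of $s$ is therefore given by a disjunction over its marked subterms $u$ rooted in $C$. The disjunct for $u$ considers the branch to the leftmost occurrence of $u$, which is independent of $h$ and has length at most $N$. It checks that every marked term above $u$ on this branch is a relay whose $\ell$ is the next marked occurrence, and that $u$ is not a relay. It then takes the value of $u$. Again, one round suffices.

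*Unmarked terms.* By (S1), a branch has at most $|C|$ consecutive unmarked terms rooted in $C$. Their values follow from (3) in $|C|$ further rounds. ∎

**Proof of Lemma 20.** Consider any database, possibly with auxiliary facts. The predicate $path$ is fully derived before any null is created.

Suppose first that no atom $path(z,z)$ is derived. Then $edge$ is acyclic and (15)–(17) never apply. A null $v$ created with $flip(u,y,v)$ satisfies $at(v,x)$ only for $x=y$. Chains of nulls therefore follow paths in the graph. Each term creates at most one null for each $y\in Y$, so the number of nulls is at most exponential.

Now suppose that some $path(z,z)$ is derived. Call a term *active* if it is the first argument of an $at$-atom in the possibly infinite result of the chase. By (15), (11) and (12), each active term has an active $y$-flip for every $y\in Y$. By (16), flips are symmetric.

Order $Y$ linearly, and fix an active constant $c$. Let $b_\emptyset=c$, and for $Z\ne\emptyset$ let $b_Z$ be an active $x$-flip of $b_{Z\setminus\{x\}}$, where $x=\max Z$. We show $flip(b_Z,y,b_{Z\cup\{y\}})$ for all $y\notin Z$, by induction on $|Z|$. This holds by definition if $y$ exceeds all elements of $Z$. Otherwise, let $x=\max Z$ and $Z'=Z\setminus\{x\}$. We have
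$$flip(b_Z,x,b_{Z'}),\qquad flip(b_{Z'},y,b_{Z'\cup\{y\}}),\qquad flip(b_{Z'\cup\{y\}},x,b_{Z\cup\{y\}}),$$
and (17) gives the claim. After finitely many steps, the chase therefore contains a homomorphic image of the cube at every active constant.

From then on, whenever the Datalog rules are satisfied, every active constant and every null $u$ has the following property: for one of these cube images and some $Z$, we have $flip(u,y,b_{Z\triangle\{y\}})$ for all $y\in Y$. For constants, take $Z=\emptyset$. If $u'$ was created with $flip(u,x,u')$ and $Z$ works for $u$, then (16) and (17) show that $Z\triangle\{x\}$ works for $u'$. Hence (11) is satisfied and no further null is created. This proves termination.

On a source database with a cycle, we have just mapped the cubes at the start vertices into the chase. Conversely, take these cubes together with the database. Add $at(u,x)$ for all cube terms $u$ and constants $x$, and $path(x,y)$ for all constants $x,y$. This is a model of $\Sigma_{\rm par}$, so the chase maps into it. ∎

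**Proof of Theorem 21.** By Lemma 20 and its proof, the mapping realised by $\Sigma_{\rm par}$ is computable in exponential time: run the chase on acyclic graphs, and output the cubes otherwise. Theorem 4 gives a saturating equivalent of rank at most two.

Let $\Sigma$ be any saturating equivalent. We may assume that its constants do not occur in the databases below. Consider a chase of $\Sigma$ on $P_n$ that creates $M$ nulls. By equivalence, it contains terms $t_0=c_0,t_1,\dots,t_n$ with $flip(t_{i-1},c_i,t_i)$ for $1\le i\le n$.

Replace each null recursively by the Skolem term of the step that created it. This is a homomorphism into $\mathrm{sk}(\Sigma,P_n)$. The image $t$ of $t_n$ has $N\le M+n+O(1)$ distinct subterms, since each subterm is a constant or the image of a null.

Let $D'=\{start(0)\}\cup\{edge(i,j)\mid i,j\in\{0,1\}\}$. Every $x\in\{0,1\}^n$ defines a morphism $h_x:P_n\to D'$ with $h_x(c_0)=0$ and $h_x(c_i)=x_i$. By Lemma 20, there is a homomorphism $g$ from the target part of $\mathrm{sk}(\Sigma,D')$ to the cube at $0$ with $Y=\{0,1\}$.

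By Lemma 12, the composition $g\circ\pi\circ h_x$ maps our sequence of flips to a walk in this cube that starts at $b_\emptyset$ and has labels $x_1,\dots,x_n$. Flips in the cube are unique. Hence
$$g(\pi(h_x(t)))=b_Z,\qquad\text{where }1\in Z\text{ exactly if }x_1+\dots+x_n\text{ is odd}.$$

The function $g$ does not depend on $n$ or $x$. Lemma 18 therefore gives circuits of constant depth and size polynomial in $M+n$ for the parity of $n$ bits. By Håstad's theorem [8], circuits of a fixed depth $e\ge2$ for parity have size $2^{\Omega(n^{1/(e-1)})}$. Thus $M\ge2^{n^\varepsilon}$ for some $\varepsilon>0$ that depends only on $\Sigma$, and all sufficiently large $n$. ∎
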